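# Farkas–Minkowski Classes of Nonlinear Constraints in Semi-Infinite Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We characterize the classes of nonlinear constraints, in $n\ge3$ variables, in which every consequence of a system follows from a finite subsystem. The classes are assumed to realize every normal at every point and to isolate points. The systems are compactly indexed, bounded, and satisfy the Mangasarian–Fromovitz condition. For $C^1$ data the property is equivalent to local sufficiency of the Kuhn–Tucker conditions. For smooth nondegenerate data it holds exactly when tangent constraints agree to second order and the weak Ma–Trudinger–Wang curvature condition is satisfied. Under a global completeness hypothesis, either $n+1$ constraints always suffice or no number does, and the answer is unchanged when variables and indices are exchanged. For the translates of a smooth strictly convex body, the first alternative holds exactly when the body is a generating set.

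## 1. Introduction

Let $X$ be a smooth manifold of dimension $n\ge3$, for instance $\mathbb R^n$ or a sphere, and let $Y$ be a smooth manifold. Let $g:X\times Y\to\mathbb R$ be a $C^1$ function whose partial differentials $d_xg$ and $d_yg$ do not vanish on $\Sigma=\{g=0\}$. The inequalities $g(x,y)\ge0$, $y\in Y$, form a *class* of constraints.

We write $H_y=\{x: g(x,y)\ge0\}$. The interior of this set is given by $g>0$ and its boundary by $g=0$. The constraint $y$ is *active* at $x$ if $g(x,y)=0$, and $d_xg(x,y)$ is then its *normal*.

A set $T\subset Y$ is identified with the system $\{g(x,t)\ge0,\ t\in T\}$, whose solution set is $S(T)$. A solution is *strict* if no constraint is active at it. A relation $\varphi(x)\ge0$ is a *consequence* of $T$ if it holds on $S(T)$. It is *reducible* if it holds on $S(T')$ for some finite $T'\subset T$.

We extend the terminology of Goberna, López and Pastor [4]. The system $T$ is *Farkas–Minkowski* (F-M) if all its consequences that belong to the class are reducible. It is *canonically closed* if $T$ is compact and there is a strict solution. In the linear class, canonically closed systems are F-M. This is Haar's theorem ([6]; [4], Corollary 3.1.1), and we ask which other classes obey it.

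Without convexity, a strict solution says little about distant points. We therefore begin with a smaller family of canonically closed systems. A consistent system is *admissible* if:

(1) $T$ is compact.

(2) At each solution $x$ there is a vector $h$ with $d_xg(x,t)h>0$ for all active $t\in T$ (the Mangasarian–Fromovitz condition).

(3) Some finite subsystem has a compact solution set.

A class is an *F-M class* if all its admissible systems are F-M.

The *contact map* $\kappa(x,y)=(x,[d_xg(x,y)])$ sends $\Sigma$ to the bundle of rays of covectors on $X$. Two hypotheses are made throughout:

(H1) The map $\kappa$ is open and onto.

(H2) For each $x\in X$ and each neighborhood $U$ of $x$, some finite system has $x$ as a strict solution and has all its solutions in $U$.

They hold for half-spaces, for balls, and for the translates of a smooth strictly convex body.

In section 2 we characterize the F-M classes by the Kuhn–Tucker conditions, and treat arbitrary objectives without critical points in the same way. In section 3, for smooth classes whose contact map is a submersion, the characterization becomes a curvature inequality. Section 4 proves the global theorem for the complete $C^1$ classes defined there. If such a class is F-M, it satisfies the Farkas lemma and Haar's theorem with $n+1$ constraints. Section 5 contains applications.

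Local arguments are carried out in charts, with the Euclidean norm and angles.

## 2. Characterization of Reducible Consequence Relations

A solution $x$ of a system is a *Kuhn–Tucker (K-T) point* of $\varphi$ if $d\varphi(x)$ lies in the convex cone generated by the active normals.

A *K-T configuration* of $\varphi$ is a tuple $(x;y_1,\dots,y_k)$, $k\ge1$, in which the $y_i$ are active at $x$, their normals $p_i$ are linearly independent, and
$$d\varphi(x)=\sum_{i=1}^k\lambda_ip_i,\qquad \lambda_i>0 .$$
It is *minimizing* if $x$ is a local minimum of $\varphi$ on $H_{y_1}\cap\dots\cap H_{y_k}$. By Carathéodory's theorem, every K-T point with $d\varphi(x)\ne0$ yields a configuration.

We need two lemmas, the first of which is standard.

**Lemma 2.1.** *Let $T$ be admissible, let $\varphi$ be $C^1$ near $S(T)$, and suppose that $x\in S(T)$ is not a K-T point. There are a neighborhood $W$ of $x$ and a vector $h$ such that $d\varphi\,h<0$ on $W$ and, for each $t\in T$, either $g(\cdot,t)>0$ on $W$ or $d_xg(\cdot,t)h>0$ on $W$. Hence local minima are K-T points, and the K-T points form a closed set.*

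*Proof.* The active normals form a compact set and are all positive on some vector $h_0$. So they generate a closed cone. By separation there is $h$ on which they are nonnegative and $d\varphi(x)$ is negative. Add a small positive multiple of $h_0$ to $h$, and use the compactness of $T$. □

**Lemma 2.2.** *Let $T$ be compact and $\bar x\in S(T)$, and suppose that all the active normals at $\bar x$ are positive on a vector $h$. For every neighborhood $U$ of $\bar x$ there is a finite $D\subset Y$ such that:*

(i) *$\bar x$ is a strict solution of $D$, and $S(D)$ is a compact subset of $U$.*

(ii) *For every closed $T'\subset T$, the system $T'\cup D$ is admissible and has a connected solution set.*

*Proof.* Take $\bar x=0$. By (H1) there are constraints $w_0,\dots,w_n$, active at $0$, whose normals satisfy $\min_jq_jx\le-c|x|$ for some $c>0$. Rescale $h$ so that $q_jh+1>0$ for all $j$, and choose $a_j$ with $q_ja_j=-1$. Since $\kappa$ is open, there are constraints $w_j^\delta$, active at $\delta a_j$, with $w_j^\delta\to w_j$ as $\delta\downarrow0$. Then
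$$\delta^{-1}g(\delta u,w_j^\delta)\longrightarrow q_ju+1$$
in $C^1$ on bounded sets.

Fix $\rho>0$ such that $|d_xg(x,w_j^\delta)-q_j|\le c/2$ for $|x|\le\rho$ and small $\delta$. A point of this ball that satisfies all the $w_j^\delta$ has $0\le2\delta-c|x|/2$. Hence $|x|\le R\delta$, where $R=\max\{4/c,|h|\}$. Let $D$ consist of the $w_j^\delta$ and a finite system given by (H2) for the ball of radius $\rho$. For small $\delta$, (i) holds and the constraints given by (H2) are strict on $|x|\le R\delta$.

We claim that, for small $\delta$,
$$|x|\le R\delta,\quad t\in T\cup D,\quad g(x,t)\le0\quad\Longrightarrow\quad d_xg(x,t)(\delta h-x)>0. \tag{2.1}$$
Otherwise take counterexamples with $\delta\to0$ and $x/\delta\to u$, and pass to a subsequence. If $t=w_j^\delta$, then $q_ju+1\le0$, so $q_j(h-u)>0$. If $t\in T$ and $t\to\bar t$, then $\bar t$ is active at $0$. Its normal $p$ has $pu\le0$, because $g(x,t)\le0\le g(0,t)$, so $p(h-u)>0$. Both cases are contradictory.

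By (2.1), condition (2) holds at every solution $x$ with the vector $\delta h-x$. Also, no constraint can become negative along the segment from $x$ to $\delta h$. This proves (ii). □

**Theorem 2.3.** *Let $\varphi\in C^1(X)$, with $d\varphi\ne0$ on $\{\varphi=0\}$. The following are equivalent:*

(I) *Whenever $\varphi\ge0$ is a consequence of an admissible system, it is reducible.*

(II) *Every K-T configuration of $\varphi$ at a zero of $\varphi$ is minimizing.*

*Proof.* Assume (II), and let $\varphi\ge0$ be a consequence of the admissible system $T$. Each $x\in X$ has a neighborhood in which a finite subsystem implies $\varphi\ge0$. This is clear if $\varphi(x)>0$ or $x\notin S(T)$. In the remaining case $x$ minimizes $\varphi$ on $S(T)$, so it is a K-T point and (II) applies. Cover the compact set of condition (3) by finitely many of these neighborhoods, and unite the finite subsystems involved. This gives (I).

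Conversely, let $(0;y_1,\dots,y_k)$ be a configuration that is not minimizing, with $\varphi(0)=0$. Then $0$ lies in the closure of
$$B=\{z\in H_{y_1}\cap\dots\cap H_{y_k}:\ \varphi(z)<0\}.$$
We shall remove $B$ by means of constraints that are all strict at $0$.

For $z\in\bar B$ we have $p_iz\ge-o(|z|)$ and $\sum\lambda_ip_iz\le o(|z|)$. Therefore $p_1z=o(|z|)$.

Let $V$ be a compact neighborhood of $y_1$. By (H1) there is $\eta>0$ such that, for every small $z\ne0$, some $y\in V$ is active at $z/2$ with normal
$$\mu\,(p_1-\eta z/|z|),\qquad\mu>0 .$$
By compactness, $\mu$ is bounded above and bounded away from $0$, and the functions $g(\cdot,y)$ are uniformly differentiable. Thus, for $z\in\bar B$,
$$g(z,y)=-\tfrac12\mu\eta|z|+o(|z|),\qquad g(0,y)=\tfrac12\mu\eta|z|+o(|z|).$$
So each sufficiently small $z\in\bar B\setminus\{0\}$ violates a constraint of $V$ that is strict at $0$.

Choose compact neighborhoods $V_j\downarrow\{y_1\}$, and radii $r_j\downarrow0$ such that this holds for $V_j$ when $|z|\le r_j$. The compact set $\bar B\cap\{r_{j+1}\le|z|\le r_j\}$ is excluded by a finite set $F_j\subset V_j$ of constraints strict at $0$. The set
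$$T=\{y_1,\dots,y_k\}\cup\bigcup_jF_j$$
is compact, and only the $y_i$ are active at $0$. Apply Lemma 2.2 with any neighborhood $U\subset\{|z|<r_1\}$. The system $T\cup D$ is admissible and has no solution in $B$, so it implies $\varphi\ge0$. But each finite subsystem is satisfied by all points of $B$ close enough to $0$. Hence (I) fails. □

**Corollary 2.3.1.** (i) *A class is F-M if, and only if, for all $(x,y)\in\Sigma$, every K-T configuration of $g(\cdot,y)$ at $x$ is minimizing.*

(ii) *If a class is not F-M, then for every $N$ some finite admissible system has a consequence in the class that does not follow from any $N$ of its constraints.*

*Proof.* Part (i) is the theorem. For (ii), use the preceding construction with $\varphi=g(\cdot,y)$. Choose $v$ with $d_yg(0,y)v>0$, and take $U$ so small that $g(x,y+sv)$ is strictly increasing in $s$ for $x\in U$ and small $s\ge0$.

For small $s>0$ we have $S(T\cup D)\subset\operatorname{int}H_{y+sv}$. By compactness, $y+sv$ follows from a finite subsystem containing $D$, and this subsystem is admissible.

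Suppose that $N$ constraints always suffice. Along a sequence $s\to0$ they converge to $t_1,\dots,t_N\in T\cup D$. Take $z\in B$ close to $0$, and move it slightly in a direction on which all the $p_i$ are positive. The resulting point satisfies $t_1,\dots,t_N$ strictly and violates $y$. For small $s$ this is a contradiction. □

The case $k=1$ of (i) shows that, in an F-M class, two constraints with the same normal direction at a point coincide near that point. Thus the class of all balls is not F-M.

The next lemma is a form of the mountain pass argument.

**Lemma 2.4.** *Let $T$ be admissible, let $S=S(T)$ be connected, and let $\varphi$ be $C^1$ near $S$. If every K-T point is a local minimum of $\varphi$ on $S$, then every K-T point is a global minimum.*

*Proof.* Suppose that $\bar x$ is a K-T point and that $\varphi(x^*)<\varphi(\bar x)$ for some $x^*\in S$. Let $c$ be the infimum of the levels $c'$ for which the two points lie in one component of $S\cap\{\varphi\le c'\}$. The intersection of these nested components is a compact connected set $\Gamma\subset S\cap\{\varphi\le c\}$ containing both points.

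The K-T points of level $c$ in $\Gamma$ form a closed set. This set is also open in $\Gamma$: near a local minimum of level $c$, every point of $\Gamma$ is a local minimum of that level. It does not contain $x^*$, so it is empty. In particular $\varphi(\bar x)<c$.

Cover $\Gamma\cap\{\varphi=c\}$ by finitely many neighborhoods from Lemma 2.1 that avoid $\bar x$ and $x^*$. Add up their vectors $h$ with nonnegative smooth cutoff functions whose sum is positive on that set. The flow of the resulting field fixes $\bar x$ and $x^*$. It preserves $S$, since no $g(\cdot,t)$ decreases where it is nonpositive. It carries $\Gamma$ into $\{\varphi<c\}$, contrary to the definition of $c$. □

**Theorem 2.5.** *Let $\varphi\in C^1(X)$ have no critical points. The following are equivalent:*

(I) *For every admissible $T$, the program $\operatorname{Min}\{\varphi(x):x\in S(T)\}$ has the same value as one of its finite subprograms.*

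(II) *Every K-T configuration of $\varphi$ is minimizing.*

*When they hold, every K-T point of an admissible program with connected feasible set is a global minimum.*

*Proof.* Apply Theorem 2.3 to the functions $\varphi-\beta$, $\beta\in\mathbb R$, and then Lemma 2.4. □

A set is *locally supported* at a point if, near that point, it lies in a closed half-space whose boundary passes through the point. We shall use Tietze's theorem ([17], Part IV): *an open connected subset of $\mathbb R^n$ that is locally supported at every boundary point is convex.*

**Corollary 2.5.1.** *Let $X=\mathbb R^n$. Statement* (I) *holds for all nonzero linear objectives if, and only if, every component of every set $\operatorname{int}H_y$ is convex.*

*Proof.* For $k=1$, (II) says that $H_y$ is locally supported at each boundary point, and Tietze's theorem applies. Conversely, if the components are convex, each $H_y$ lies locally in its tangent half-spaces, and (II) follows. □

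The reduction of convex programs to finite ones is classical ([2]; [4], Theorem 5.4). The corollary is a converse to it.

## 3. Classes of Farkas–Minkowski and Curvature

We first record a construction valid for $C^1$ classes. Given $(\bar x,y)\in\Sigma$, choose $v$ with $d_yg(\bar x,y)v>0$. The equation
$$g(x,\,y-\varphi_y(x)v)=0$$
defines, on a neighborhood $W$ of $\bar x$, a *level function* $\varphi_y$ that vanishes at $\bar x$ and is as smooth as $g$. For each of its values $\beta$,
$$\{x\in W:\varphi_y(x)\ge\beta\}=H_{y-\beta v}\cap W,$$
and on the level $\beta$ its differential is a positive multiple of the normal of $y-\beta v$. One neighborhood $W$ serves for any compact set of constraints active at $\bar x$.

In the rest of this section the class is *smooth and nondegenerate*: $g$ is $C^\infty$ and $\kappa$ is a submersion.

A semidefinite Hessian at a single point does not give a minimum. The following lemma allows us to use the neighboring configurations as well.

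**Lemma 3.1.** *Let $u$ be $C^2$ near $0\in\mathbb R^m$, with $\nabla u(0)=0$ and $\nabla^2u\succeq-C|\nabla u|\,I$. Then $0$ is a local minimum of $u$.*

*Proof.* Take a ball $|b|\le r$ in the domain, with $Cr<1$, and suppose that $u<u(0)$ somewhere in it. Minimize $u+\varepsilon|b|^2/2$ on the ball for small $\varepsilon>0$. The Lagrange condition shows that
$$E=\{\varepsilon>0:\ \nabla u(b)+\varepsilon b=0\text{ for some }0<|b|\le r\}$$
is nonempty. It is bounded by the Lipschitz constant of $\nabla u$.

Let $\bar\varepsilon=\sup E$, and let $\bar b$ be a limit of corresponding points $b$. Then $|\nabla u(\bar b)|\le\bar\varepsilon r$, so
$$M=\nabla^2u(\bar b)+\bar\varepsilon I\succeq\bar\varepsilon(1-Cr)I\succ0 .$$
Near $(\bar b,\bar\varepsilon)$ the solutions of $\nabla u(b)+\varepsilon b=0$ therefore form a single $C^1$ curve $b(\varepsilon)$.

If $\bar b=0$, this curve is $b\equiv0$, although $\bar b$ is a limit of nonzero solutions. If $\bar b\ne0$, the derivative of $|b(\varepsilon)|^2$ at $\bar\varepsilon$ is $-2\bar b\cdot M^{-1}\bar b<0$, so $E$ contains numbers larger than $\bar\varepsilon$. Both cases are impossible. □

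**Theorem 3.2.** *Let the class be smooth and nondegenerate, and let $\varphi$ be smooth, without critical points, on an open set $W\subset X$. All the K-T configurations of $\varphi$ in $W$ are minimizing if, and only if, all of them satisfy*
$$\Big(\nabla^2\varphi(x)-\sum_i\lambda_i\nabla_x^2g(x,y_i)\Big)(\xi,\xi)\ge0\quad\text{whenever } p_1\xi=\dots=p_k\xi=0. \tag{3.1}$$

*Proof.* Each minimizing configuration satisfies (3.1), by the usual second-order necessary condition.

Assume (3.1) throughout $W$, and fix a configuration. Center coordinates $(a,b)\in\mathbb R^k\times\mathbb R^{n-k}$ at its point, with $a_i=g(\cdot,y_i)$. Since $\partial\varphi/\partial a_i>0$ near $0$, it suffices to show that $u(b)=\varphi(0,b)$ has a local minimum at $0$. We may assume $k<n$, and we have $\nabla u(0)=0$.

Let $x=(0,b)$ be near $0$, and put
$$\ell_i=\frac{\partial\varphi}{\partial a_i}(x),\qquad q=da_1+\ell_1^{-1}\nabla u(b)\,db .$$
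Since $\kappa$ is a submersion, some constraint $y$ with $|y-y_1|=O(|\nabla u(b)|)$ is active at $x$ with normal $\mu q$, where $\mu$ is near $1$. Then $(x;y,y_2,\dots,y_k)$ is a K-T configuration, with multipliers $\ell_1/\mu,\ell_2,\dots,\ell_k$.

For $\zeta\in\mathbb R^{n-k}$, its normals annihilate
$$\xi=(-\nabla u(b)\zeta/\ell_1,\,0,\dots,0,\,\zeta).$$
In our coordinates the Hessians of the $g(\cdot,y_i)$ vanish, so $\nabla_x^2g(x,y)=O(|\nabla u(b)|)$. Hence (3.1) gives
$$\nabla^2u(b)(\zeta,\zeta)\ge-C|\nabla u(b)|\,|\zeta|^2,$$
with $C$ independent of $b$. Lemma 3.1 concludes the proof. □

Let $y$ be active at $x$ with normal $\mu p$, $\mu>0$. For $p\xi=0$ define
$$A(x,p,\xi)=-\mu^{-1}\nabla_x^2g(x,y)(\xi,\xi).$$
This is $|p|$ times the second fundamental form of $\partial H_y$ in the chart, so it does not depend on the function used to describe $H_y$. We put $A(x,0,\xi)=0$. A change of coordinates adds to $A$ a term linear in $p$.

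**Theorem 3.3.** *A smooth nondegenerate class is F-M if, and only if:*

(I) *$A(x,p,\xi)$ does not depend on the choice of $y$, and*

(II) *for all $x$ and $\xi\ne0$, the function $p\mapsto A(x,p,\xi)$ is convex on the hyperplane $\{p:p\xi=0\}$.*

*Proof.* Let the class be F-M. By Corollary 2.3.1, (3.1) holds for the configurations of each $g(\cdot,y)$ at its zeros. The case $k=1$, applied in both orders, gives (I). The case $k=2$ gives
$$A(x,p+q,\xi)\le A(x,p,\xi)+A(x,q,\xi)$$
for independent $p,q$ annihilating $\xi$. Such pairs are dense, since $n\ge3$. Continuity and positive homogeneity now give (II).

Conversely, assume (I) and (II), and consider a level function $\varphi_y$. Its superlevel sets are given by constraints of the class. Hence, for any of its configurations, (3.1) reads
$$A\Big(x,\sum\lambda_ip_i,\xi\Big)\le\sum A(x,\lambda_ip_i,\xi),$$
which is true. By Theorem 3.2 these configurations are minimizing. Corollary 2.3.1 shows that the class is F-M. □

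When (II) fails, one continuous index is enough to destroy the property.

**Corollary 3.3.1.** *If* (I) *holds and* (II) *fails, there is an admissible system, consisting of a smooth arc and finitely many further constraints, that is not F-M.*

*Proof.* Choose independent $p_1,p_2$ that violate subadditivity at $(x,\xi)$. Complete them by small covectors to a basis $p_1,\dots,p_{n-1}$ of $\{p\xi=0\}$, so that
$$A\Big(x,\sum p_i,\xi\Big)>\sum A(x,p_i,\xi).$$
Let $y_i$ and $y$ realize the directions $p_i$ and $\sum p_i$, and put $\varphi=g(\cdot,y)$.

Use the coordinates of Theorem 3.2, now with $b\in\mathbb R$. There are $c,\lambda>0$ such that $\varphi(0,b)=-cb^2+o(b^2)$ and, near $0$,
$$\varphi(a,b)\ge\lambda|a|-2cb^2\qquad\text{for }a\ge0 .$$
Put $\varepsilon=\lambda/(16c)$. There is an arc $y(s)$, $|s|\le s_0$, with $y(0)=y_1$ and
$$g((a,b),y(s))=a_1+sb+\varepsilon s^2+O\big(|s|(|a|+b^2+s^2)\big).$$
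Its velocity can be chosen because $\kappa$ is a submersion, and its acceleration because $d_yg\ne0$.

Let $T$ consist of this arc and $y_2,\dots,y_{n-1}$. Taking $s=-b/(2\varepsilon)$ shows that its solutions near $0$ have $|a|\ge b^2/(8\varepsilon)$, and therefore $\varphi\ge0$. For small $s_0$, all the $y(s)$ with $s\ne0$ are strict at $0$. Lemma 2.2 gives an admissible system $T\cup D$ that implies $\varphi\ge0$. Every finite subsystem admits points $(0,b)$ with $\varphi<0$. □

The corollary uses the envelope effect of infinitely many constraints, which is familiar from second-order optimality conditions [9].

For constraints of the form $x_n+c(x',y')\ge y_n$, condition (II) is the weak form of the condition of Ma, Trudinger and Wang [15] on the transport cost $c$. Loeper [12] showed, under convexity assumptions on the domains, that it is equivalent to a maximum principle. In our notation that principle is the inclusion (IV) of Theorem 4.4 below. See also [10], the extensions to generating functions in [16] and [5], and the synthetic treatment in [11].

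The link between curvature and that inclusion is thus due to these authors. To our knowledge, the link with finite subsystems is new.

## 4. The Farkas Lemma and Duality in Complete Classes

We return to $C^1$ data. Exchanging $X$ and $Y$ gives the *transposed class*, with sets $H^x=\{y:g(x,y)\ge0\}$ and normals $d_yg$.

A class is *complete* if $X$ and $Y$ are connected of dimension $n$, and both the class and its transpose satisfy:

(C1) The contact map is a homeomorphism onto the bundle of rays of covectors.

(C2) Every set $H_y$ is compact.

(C3) Every set $\Omega(y,y')=\partial H_y\cap\operatorname{int}H_{y'}$ is connected or empty.

The model is the homogeneous linear class, $g(x,y)=x\cdot y$ on $S^n\times S^n$.

We write $y(x,p)$ for the unique constraint active at $x$ with normal direction $p$, and $H(x,p)$ for its solution set. By (C1) for the transpose, $x\mapsto[d_yg(x,y)]$ identifies $\partial H_y$ with a sphere of dimension $n-1$.

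**Lemma 4.1.** *A complete class satisfies* (H1) *and* (H2), *and the sets $\operatorname{int}H_y$ are connected.*

*Proof.* (H1) is clear. Fix $\bar x$ and let $Z=\{x\ne\bar x:H^{\bar x}\subset H^x\}$, a closed subset of $X\setminus\{\bar x\}$.

Suppose that $x\in Z$ and $g(x,y)=0$ for some $y\in H^{\bar x}$. Then $y$ minimizes $g(x,\cdot)$ on $H^{\bar x}$. So $x$ and $\bar x$ are both active at $y$ with the same transposed normal direction, contrary to (C1). Thus $g(x,\cdot)>0$ on the compact set $H^{\bar x}$, and $Z$ is open.

The set $Z$ omits the points that violate a constraint active at $\bar x$, so it is empty. As $H^{\bar x}$ is the closure of its interior, every $x\ne\bar x$ violates a constraint that is strict at $\bar x$. Together with (C2), this gives (H2).

Finally, since $X$ is connected, each component of $\operatorname{int}H_y$ is adjacent to a nonempty open and closed part of $\partial H_y$. The latter set is connected, and only one component is adjacent to any of its points. □

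The neighborhoods supplied by Corollary 2.3.1 depend on the configuration. Our first task is to make them uniform.

**Lemma 4.2.** *Let the class be complete and F-M, and let $\bar x\in X$.*

(i) *For each $\alpha<\pi$ there is a neighborhood $U$ of $\bar x$ such that*
$$H(\bar x,p)\cap H(\bar x,q)\cap U\subset H(\bar x,p+q)$$
*for all nonzero $p,q$ that form an angle of at most $\alpha$.*

(ii) *The sets $H(\bar x,p)$ and $H(\bar x,-p)$ have no common interior point near $\bar x$.*

*Proof.* (i) By compactness, it suffices to treat the pairs in one convex cone $P=\{p\ne0:ph\ge c|p|\}$, $c>0$. The set $T=\{y(\bar x,p):p\in P\}$ is compact. Let $W$ be a common domain for its level functions, and take $D$ from Lemma 2.2 with $S(D)\subset W$.

For $p,q\in P$, minimize the level function of $y(\bar x,p+q)$ on the connected set
$$H(\bar x,p)\cap H(\bar x,q)\cap S(D).$$
By Corollary 2.3.1, every K-T point is a local minimum. Since $\bar x$ is a K-T point, Lemma 2.4 makes it a global minimum. This proves (i) with $U=\operatorname{int}S(D)$.

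(ii) Take $\bar x=0$, $|p|=1$, and $U$ as in (i) for $\alpha=3\pi/4$. For $z\in U\setminus\{0\}$, put
$$e=z/|z|,\qquad Q=\{q\ne0:z\in H(0,q)\}.$$
The cone $Q$ is closed in $\mathbb R^n\setminus\{0\}$. If $z$ is small, uniform differentiability shows that a unit covector $q$ belongs to $Q$ when $qe\ge1/2$, and does not when $qe\le-1/4$.

Suppose that $z$ is interior to both sets. Then $|pe|<1/4$. Hence the unit vector $e'$ along the projection of $e$ on $p^\perp$ satisfies $e'\in Q$ and $-e'\notin Q$. Moreover, $\pm p+w\in Q$ for all small $w\in p^\perp$.

Let $q\in Q\cap p^\perp$ be a unit vector. By (i), both vectors $q+w\pm p$ belong to $Q$. By (i) again, so does their sum $2(q+w)$. All the angles involved are close to $\pi/2$. Thus $Q\cap p^\perp$ is open and closed in $p^\perp\setminus\{0\}$, which is connected because $n\ge3$. This is impossible, since it contains $e'$ but not $-e'$. □

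The passage from local to global takes place in the space of transposed normals, where ordinary convexity is available.

**Lemma 4.3.** *Let the class be complete and F-M, let $y\ne y'$, and put $\Omega=\Omega(y,y')$.*

(i) *At each boundary point of $\Omega$ in $\partial H_y$, the normals of $y$ and $y'$ are independent.*

(ii) *$\Omega\ne\partial H_y$.*

(iii) *The cone $C=\{\mu\,d_yg(x,y):x\in\Omega,\ \mu>0\}$ is convex.*

*Proof.* (i) Both constraints are active at such a point. Their normals do not have the same direction, by (C1). The point is a limit of common interior points of $H_y$ and $H_{y'}$, so the normals are not opposite, by Lemma 4.2(ii).

(ii) Fix $y$. The set $N=\{y'':\partial H_y\subset\operatorname{int}H_{y''}\}$ is open. Let $y''\ne y$ be a boundary point of $N$. Then $g(\cdot,y'')$ is nonnegative on $\partial H_y$ and has a zero there.

If $\Omega(y,y'')$ were nonempty, it would have a boundary point, and by (i) the function would change sign on $\partial H_y$. So $g(\cdot,y'')$ vanishes on $\partial H_y$. By (C1), at most one $y''\ne y$ has this property.

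Thus $N$ has at most two boundary points, and these cannot disconnect $Y$. For $x\in\partial H_y$, the set $N$ misses the nonempty open set $\{g(x,\cdot)<0\}$. Therefore $N$ is empty.

(iii) We may assume $\Omega\ne\emptyset$. The cone $C$ is open, and it is connected by (C3). Let $\bar x$ be a boundary point of $\Omega$, and let $p,p'$ be the two normals there. The constraints $y_\theta=y(\bar x,p+\theta p')$ differ from $y$ and tend to it as $\theta\downarrow0$. By Lemma 4.2(i) there is a neighborhood $U$ of $\bar x$, independent of $\theta$, such that
$$g(x,y_\theta)\ge0=g(x,y)\qquad\text{for }x\in\Omega\cap U .$$
Let $v$ be a limit point of $(y_\theta-y)/|y_\theta-y|$. Then $d_yg(x,y)v\ge0$ on $\Omega\cap U$, while $d_yg(\bar x,y)v=0$. Hence $C$ is locally supported at each nonzero boundary point.

If $E$ is an open half-space with $0\in\partial E$, Tietze's theorem now shows that every component of $C\cap E$ is convex.

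Let $a,b\in C$ be independent. Join them in $C$ by a polygon $a=c_0,c_1,\dots,c_r=b$, with $r\ge2$. Since $n\ge3$, a perturbation of the intermediate vertices makes $a,c_i,c_{i+1}$ independent for $1\le i<r$. Each of these triples lies in some $E$. Hence $[a,c_i]\subset C$ implies $[a,c_{i+1}]\subset C$, and by induction $[a,b]\subset C$.

It remains to exclude opposite vectors. If $\pm a\in C$, then for every $w$ independent of $a$ and small $\varepsilon>0$,
$$2\varepsilon w=(a+\varepsilon w)+(-a+\varepsilon w)\in C .$$
Then $C$ contains all nonzero covectors, contrary to (ii). □

**Theorem 4.4.** *For a complete $C^1$ class in dimension $n\ge3$, the following are equivalent, all consequences being taken within the class:*

(I) *The class is F-M.*

(II) *There is a number $N$ such that every consequence of a finite admissible system follows from at most $N$ of its constraints.*

(III) (Haar's theorem.) *Every consequence of a canonically closed system follows from at most $n+1$ of its constraints, and from at most $n$ if it is active at some solution.*

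(IV) (Farkas' lemma.) *$H(x,p)\cap H(x,q)\subset H(x,p+q)$ for all $x$ and all independent $p,q$.*

(V) *The transposed class is F-M.*

*If the class is smooth and nondegenerate, they are also equivalent to condition* (II) *of Theorem 3.3.*

*Proof.* By induction, (IV) gives
$$H(x,p_1)\cap\dots\cap H(x,p_k)\subset H\Big(x,\sum\lambda_ip_i\Big) \tag{4.1}$$
for independent $p_i$ and positive $\lambda_i$. So (IV) implies (I), by Corollary 2.3.1.

Assume (I). We prove (IV) for the transpose. Let $x_0,x_1\in\partial H_y$ have independent transposed normals. Let $x_2\in\partial H_y$ correspond to a positive combination of them. We must show that $x_0,x_1\in H_{y'}$ implies $x_2\in H_{y'}$.

If both points are interior to $H_{y'}$, this is Lemma 4.3(iii). In general, approximate them by interior points $\tilde x_0,\tilde x_1$. By the implicit function theorem, there are constraints $\tilde y\to y$ active at both. By (C1), the points $\tilde x_2$ defined with the same coefficients tend to $x_2$. They lie in $H_{y'}$, and so does $x_2$.

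Hence (I) implies (V). By symmetry, (V) implies (IV). The statements (I), (IV) and (V) are thus equivalent. Also, (III) implies (II), and (II) implies (I) by Corollary 2.3.1(ii).

It remains to deduce (III) from (I), (IV) and (V). Let $T$ be compact and nonempty, with strict solution $x^0$. Lemma 4.3(iii), applied to the transpose, shows that for $x\ne x^0$ the cone
$$C_x=\{p\ne0:\ x^0\in\operatorname{int}H(x,p)\}$$
is convex. At a solution $x$ it contains all the active normals, so their convex hull avoids $0$. Therefore $T$ is admissible.

Let $S(T)\subset H_y$. If $y$ is active at a solution, that solution is a K-T point of $g(\cdot,y)$. By (4.1), at most $n$ constraints then imply $y$.

Otherwise choose $t_0\in T$. We may assume $H_{t_0}\not\subset H_y$. The connected set $\operatorname{int}H_{t_0}$ contains $x^0$ and a point outside $H_y$, so $\Omega(y,t_0)$ is nonempty. By Lemma 4.3(i) and (ii), there is a point $\bar x$ at which $y$ and $t_0$ are active with independent normals $p$ and $p_0$.

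Consider the constraints $y_s=y(\bar x,p-sp_0)$, $s\ge0$. As $s\to\infty$ they tend to $y(\bar x,-p_0)$. This limit is not a consequence of $T$, because $p_0\in C_{\bar x}$ forces $-p_0\notin C_{\bar x}$, whereas $x^0$ is interior to $S(T)$. The consequences form a closed subset of $Y$, so there is a largest $s$ for which $y_s$ is one.

Since $S(T)$ is compact, this $y_s$ is active at a solution. It therefore follows from at most $n$ constraints of $T$. Finally $p=(p-sp_0)+sp_0$, so (IV) gives $H_{y_s}\cap H_{t_0}\subset H_y$. This proves (III).

The last assertion follows from Theorem 3.3, whose condition (I) is automatic under (C1). □

The idea of studying sections such as $\Omega(y,y')$ in the coordinates $d_yg$ comes from optimal transport. The closest argument we know is that of Loeper and Trudinger [13], for twice differentiable costs. Here the constraints need not be graphs over a common base and only one derivative is used. Moreover, the local inclusion is deduced from the F-M property.

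## 5. Classes of Farkas–Minkowski in Convex and Riemannian Geometry

A convex body $K\subset\mathbb R^n$ is a *generating set* if every nonempty intersection $S$ of its translates is a summand of it, that is, $K=S+M$ for some compact convex set $M$.

**Theorem 5.1.** *Let $K\subset\mathbb R^n$, $n\ge3$, be a strictly convex body with $C^1$ boundary. The following are equivalent:*

(I) *$K$ is a generating set.*

(II) *The translates of $K$ form an F-M class.*

(III) *There is a number $N$ with this property: if finitely many translates have a common interior point and their intersection lies in another translate, then the intersection of at most $N$ of them already lies in it.*

*In that case one may take $N=n+1$.*

*Proof.* Assume $0\in\operatorname{int}K$, let $\gamma$ be the gauge of $K$, and put $g(x,y)=1-\gamma(x-y)^2$. The Gauss map of $K$ is a homeomorphism, which gives (C1). Condition (C2) is clear.

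The set $\partial K\cap\operatorname{int}(K+v)$ consists of the forward endpoints of the chords parallel to $v$ that are longer than $|v|$. Chord length is concave, so this set is a continuous graph over a convex set. This gives (C3). The transposed class consists of the translates of $-K$. Hence the class is complete, and (II) and (III) are equivalent by Theorem 4.4.

Comparing support functions, a compact convex set $S$ is a summand of $K$ exactly when $S\subset H(x,p)$ for every $p\ne0$ and every minimizer $x$ of $p$ on $S$.

If $K$ is generating, apply this to $S=H(x,p)\cap H(x,q)$ and the direction $p+q$. We obtain the Farkas lemma of Theorem 4.4, and hence (II).

Conversely, assume (II) and let $S=S(T)\ne\emptyset$. We may take $T$ compact. If $S$ is a point, it is a summand. Otherwise the midpoint of two of its points is a strict solution, by strict convexity. Then $T$ is admissible, as shown in the proof of Theorem 4.4. A minimizer $x$ of $p$ on $S$ is a K-T point, and (4.1) gives $S\subset H(x,p)$. □

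The Carathéodory theorem for generating sets, and hence the implication from (I) to (III), is known; see [1] and [7], and [3] for refinements of the bound. Holmsen and Karasev [7] examined whether the generating hypothesis is needed in such theorems. Theorem 5.1 shows that, for smooth strictly convex bodies, it is necessary for any finite bound. A differential criterion for smooth generating sets was given by Ivanov [8].

For the unit balls of $\mathbb R^n$ we have $A(x,p,\xi)=|p|\,|\xi|^2$. This function is not linear in $p$ on $\xi^\perp$, so no change of variables makes the class linear. Its Hessian in $p$ is positive in the directions transverse to $p$, and that property survives small smooth perturbations.

**Theorem 5.2.** *Let $X$ be a compact connected Riemannian manifold, without boundary, of dimension $n\ge3$. For all sufficiently small $r$, the closed balls of radius $r$ form a complete F-M class. In particular, if a compact family of them has a common interior point and its intersection lies in another such ball, then at most $n+1$ of them suffice for this inclusion.*

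*Proof.* Let $4r$ be less than the injectivity radius. Take a smooth symmetric $g$ that equals $r^2-d(x,y)^2$ for $d(x,y)\le2r$ and is negative elsewhere. The exponential map shows that the contact map is a diffeomorphism, and (C2) is clear.

If $0<d(y,y')<2r$, the function $d(\cdot,y')^2$ has exactly two critical points on $\partial H_y$. They lie on the geodesic through $y$ and $y'$, and they are its minimum and its maximum. Its sublevel sets are therefore connected, which gives (C3).

Rescale normal coordinates at a point by $1/r$. As $r\to0$, the function $1-d^2/r^2$ converges to $1-|x-y|^2$, with all derivatives on bounded sets and uniformly in the base point. So the Hessian of $A$ in $p$ is positive in the directions transverse to $p$ when $r$ is small. By homogeneity, condition (II) of Theorem 3.3 holds. □

Geodesic convexity behaves quite differently. For a generic metric in dimension at least three, the convex hull of three points need not even be closed [14].

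**Example.** Let $X=Y=\mathbb{CP}^m$, $m\ge2$, with points represented by unit vectors. For fixed $0<\beta<1$, consider the constraints
$$|\langle x,y\rangle|^2\ge\beta .$$
*This class is F-M if, and only if, $\beta\ge2/3$.*

Put $\tau^2=(1-\beta)/\beta$, with $\tau>0$. In the chart $x=[1:z]$, the constraints active at $z=0$ are
$$|1+\tau\langle z,w\rangle|^2-1-|z|^2\ge0,\qquad w\in\mathbb C^m,\ |w|=1,$$
with normals $2\tau w$. By unitary invariance, the contact map is a diffeomorphism.

By symmetry, a set $\Omega(y,y')$ is identified with the set of unit vectors $w$ whose first coordinate lies outside a closed disc. The part of the closed unit disc outside another disc is connected or empty, and the fibers of $w\mapsto w_1$ are connected. So the class is complete.

Let $|\xi|=1$ and $p\cdot\xi=0$, where the dot is the real scalar product. The formula for the active constraints gives
$$A(0,p,\xi)=\frac{|p|}{\tau}-\tau\,\frac{(p\cdot i\xi)^2}{|p|}.$$
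On the unit circle of a plane in $\xi^\perp$ this equals $f(\theta)=\tau^{-1}-\tau c^2\cos^2\theta$, where $c\le1$ is the length of the projection of $i\xi$ on the plane. Convexity on the plane means
$$f+f''=\tau^{-1}-\tau c^2(2-3\cos^2\theta)\ge0 .$$
This holds for all planes exactly when $\tau^2\le1/2$, that is, when $\beta\ge2/3$.

Thus, for $\beta\ge2/3$, every consequence in the class of a canonically closed system follows from at most $2m+1$ constraints. For $\beta<2/3$ there is no finite bound, although the sets $H_y$ are geodesically convex as soon as $\beta>1/2$.

Finally, the connectedness hypothesis cannot be omitted from Theorem 4.4.

**Counterexample.** Consider the balls of radius $r$, with $1/4<r<1/2$, in the flat torus $\mathbb R^n/\mathbb Z^n$. The class satisfies (C1) and (C2), which are all that the proof of Lemma 4.1 uses. Since $A=|p|\,|\xi|^2/r$, it is F-M by Theorem 3.3.

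The balls centered at $0$ and $e_1/2$ meet in two lenses, centered at $e_1/4$ and $3e_1/4$. At a point on the rim of the first lens, the sum of the two unit normals determines a ball whose center has first coordinate $1/4$. This ball does not contain $3e_1/4$. Hence the Farkas lemma holds locally in this class but fails globally.
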